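\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Lcol}{\mathcal{L}^{\mathrm{col}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Capacity Thresholds for Posterior Collapse of iVAE\\ at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Identifiable variational autoencoders (iVAEs) learn a label prior that depends on covariates. Kim, Liu and Wei showed that a given iVAE satisfying two regularity conditions is beaten by a collapsed one once the noise variance is large enough. For continuous covariates, we determine when collapse beats \emph{all} non-collapsed iVAEs at once, at \emph{every} noise level. The answer depends on the sample size $n$, the covariate dimension $k$, and a joint Lipschitz bound $L$ on the label prior and decoder. Suppose that the latent dimension exceeds $k$. If $L/n^{2/k}\to\ell$, the probability of this event tends to $\exp(-C_\gamma/\ell^{k})$ with an explicit constant $C_\gamma$. If $L=o(n^{2/k})$, the average KL term of every nearly optimal model has exact order $\min\{1,n/L^{k}\}$. Thus approximate collapse begins at $L\asymp n^{1/k}$ and exact collapse at $L\asymp n^{2/k}$. The same laws hold for Gaussian posteriors, for the mixture posteriors of the covariate-informed iVAE, and for exact inference.
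\end{abstract}

\section{Introduction}

The iVAE \citep{khemakhem} learns latent representations of observations with the help of covariates. It differs from the variational autoencoder (VAE, \citealp{kingma}) in that the prior of the latent variable is a trained function of the covariates, called the label prior. This makes the model identifiable under suitable conditions. It also gives the model a way to explain an observation without encoding it.

\citet{kim} called the resulting failure the posterior collapse of iVAEs: at each training point, the approximate posterior equals the label prior. Their Theorem~1 extends a result of \citet{dai}. It takes one iVAE whose reconstruction error is smooth and increasing in the posterior scale, and finds a collapsed model of smaller loss when the noise variance $\gamma$ is large. The required $\gamma$ is unspecified and depends on the iVAE. They then proposed the covariate-informed iVAE (CI-iVAE), with a qualitative guarantee against collapse in their Theorem~2.

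These results leave open whether collapse is optimal at the noise level of the data, and how large the KL term is when it is not. We answer both questions for continuous covariates, in the sampling model of \citet{kim}. The deciding quantity is the capacity of the model to tell nearby covariates apart.

Our contributions are the following.
\begin{itemize}
\item We give a finite-sample criterion under which collapse beats all non-collapsed models simultaneously (Theorem~\ref{thm:finite}). It needs neither regularity condition of \citet{kim}, and it is necessary and sufficient when the sample splits into separated points and pairs.
\item We find the limiting probability of this event for every $\gamma>0$ (Theorem~\ref{thm:law}).
\item Below that threshold, we find the exact order of the KL term of nearly optimal models, and of the amount by which collapsed models lose (Theorem~\ref{thm:rate}). This is a quantitative guarantee against collapse for both iVAEs and CI-iVAEs, and its order cannot be improved.
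\end{itemize}
Appendix~\ref{app} contains the proofs.

\section{Related Prior Work}

\subsection{Generative Autoencoders}
A flexible generative autoencoder can overfit its likelihood. \citet{mattei} showed this for learned decoder variances and related VAEs to nonparametric mixtures \citep{lindsay}. Here the decoder variance is fixed, and overfitting occurs through the label prior. That a conditional model may ignore its latent variable when the condition determines the output is a familiar idea; \citet{dang} derive it for linear conditional VAEs.

We measure capacity by Lipschitz constants, as in the laws of robustness for regression \citep{bubeck}. The scale $n^{1/k}$ is known there: \citet{wu} proved that it is necessary for fitting below the noise level, and \citet{more} give a matching construction that fits isolated points. We use such a construction too. Those results concern regression functions. Our task is to compare regression functions with all latent variable models of the same capacity.

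\subsection{Posterior Collapse}
For linear models, the collapse threshold is spectral \citep{lucas,wangziyin,dang}. \citet{li} obtained a spectral criterion for the local stability of collapse in nonlinear Gaussian VAEs. \citet{doutsas} obtained one for general latent families with affine decoders.

Without covariates and with unrestricted posteriors, global optimality of collapse is the zero-rate problem of rate--distortion theory. \citet{rose} described its two instabilities, the splitting of a mass point and the growth of a distant one. The critical variance is the sub-Gaussian variance proxy of the data \citep{wanggunduz,zou}. Our non-collapsed competitors are versions of these two instabilities, localized in covariate space. \citet{wangblei} and \citet{kinoshita} prevent collapse by constraining the decoder.

The thresholds above are thresholds in the decoder variance or the KL weight. We know of no earlier limit law for collapse, or rate for the KL term, under a learned nonlinear label prior.

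\section{Main Results}

\subsection{Preliminaries}

\subsubsection{Basic Notations and Assumptions}
Observations, covariates and latent variables are $X\in\R^{d_X}$, $U\in\R^{k}$ and $Z\in\R^{d_Z}$. We write $|\cdot|$ for the Euclidean norm and $v_k$ for the volume of the unit ball of $\R^k$, and we set $\infty\cdot0=0$. The notation $A_n\asymp_P a_n$ means that $A_n/a_n$ and $a_n/A_n$ are both $O_P(1)$.

Theorem~\ref{thm:finite} holds for any dataset $\{(x_i,u_i)\}_{i=1}^n$. Elsewhere the data are i.i.d.\ from a fixed model
\begin{equation}\label{eq:data}
X=f_0(Z)+\epsilon,\qquad \epsilon\sim N(0,\gamma I)\ \text{independent of }(Z,U),
\end{equation}
where $\gamma>0$ is arbitrary. We use three assumptions.
\begin{itemize}
\item[(A1)] $U$ has a bounded density $p(u)$ with bounded support.
\item[(A2)] $\sup_u\E[\,|f_0(Z)|^m\mid U=u]<\infty$ for every $m\ge1$.
\item[(A3)] $f_0(Z)$ is not almost surely a function of $U$.
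\end{itemize}
Assumption (A3) says that the true posterior is not collapsed. The true model need not belong to the fitted class.

\subsubsection{Identifiable Variational Autoencoders}
A \emph{model} consists of a decoder $N(f(z),\gamma I)$, a label prior $p_\theta(z|u)=N(\mu(u),\operatorname{diag}\sigma(u)^2)$ with positive scales, and approximate posteriors $q_1,\dots,q_n$ at the data points. Its KL term and its loss are
\[
K=\frac1n\sum_{i=1}^n\KL\big(q_i\,\|\,p_\theta(z|u_i)\big),\qquad
\cL=\frac1{2\gamma n}\sum_{i=1}^n\E_{q_i}|x_i-f(z)|^2+K .
\]
Thus $\cL$ is the negative evidence lower bound (ELBO) without the constant $\frac{d_X}2\log(2\pi\gamma)$. We consider only models of finite loss.

The family of admissible tuples $(q_1,\dots,q_n)$ is arbitrary, provided that it contains all tuples of diagonal Gaussians. With flexible inference networks and distinct observations, this covers three cases.
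\begin{itemize}
\item In the iVAE, $q_i=q(z|x_i,u_i)$ is Gaussian.
\item In the CI-iVAE, $q_i=\alpha_i^*q(z|x_i)+(1-\alpha_i^*)q(z|x_i,u_i)$, where $\alpha_i^*$ maximizes the ELBO. Equal components give any diagonal Gaussian.
\item With unrestricted posteriors, minimizing $\cL$ is maximum likelihood.
\end{itemize}

\begin{definition}[Capacity]\label{def:cap}
For $0<L<\infty$, a model belongs to $\mathcal M_L$ if $f$ is $\Lambda$-Lipschitz for some $\Lambda$ such that
\[
\Lambda\big(|\mu(u)-\mu(u')|+4|\sigma(u)-\sigma(u')|\big)\le L|u-u'|\qquad\text{for all }u,u'.
\]
The class $\mathcal M_\infty$ contains all models with measurable $f,\mu,\sigma$.
\end{definition}

Taking a product makes the definition invariant under rescaling of the latent space. The weight $4$ is a normalization and does not affect the order of either threshold; see Section~\ref{sec:disc}.

\begin{definition}[Collapse]
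Following \citet{kim}, a model is \emph{collapsed} if $q_i=p_\theta(z|u_i)$ for all $i$, that is, if $K=0$. Let $\cL^*$ be the infimum of the loss over $\mathcal M_L$, and $\Lcol$ its infimum over the collapsed models of $\mathcal M_L$. We say that \emph{collapse dominates} if every non-collapsed model of $\mathcal M_L$ has $\cL>\Lcol$.
\end{definition}

Domination means that each non-collapsed model is strictly beaten by a collapsed model of the same class. This is the conclusion of Theorem~1 of \citet{kim}, required of all models at one value of $\gamma$.

\subsection{Motivation}
A collapsed model can do no better than an $L$-Lipschitz regression of $x$ on $u$. A latent variable can therefore help only where the Lipschitz constraint leaves residuals, and only if these are large enough to pay for the KL term. Our first theorem makes this precise.

Call a partition of $\{1,\dots,n\}$ \emph{separated} if, for any two distinct blocks $A$ and $A'$,
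\[
L\min_{i\in A,\,j\in A'}|u_i-u_j|>\max_{i\in A,\,j\in A'}|x_i-x_j| .
\]
For a block $A$, put
\[
\gamma_A=\begin{cases}
\frac14\big(|x_i-x_j|-L|u_i-u_j|\big)_+^2&\text{if }A=\{i,j\}\text{ has two elements},\\[2pt]
\max_{i,j\in A}|x_i-x_j|^2&\text{otherwise}.
\end{cases}
\]

\begin{theorem}\label{thm:finite}
Suppose that $L=\infty$ or $d_Z>k$. Take any dataset and any separated partition.
\begin{itemize}
\item[(a)] If $\gamma\ge\gamma_A$ for all blocks, then every model of $\mathcal M_L$ has $\cL\ge\Lcol$. Equality is possible only for a collapsed model whose decoder is almost everywhere constant. In particular, collapse dominates.
\item[(b)] If $L<\infty$ and $\gamma<\gamma_A$ for some two-element block, then $\cL^*<\Lcol$.
\end{itemize}
\end{theorem}

Take $L=\infty$ and group the data by covariate value. Part (a) then applies in every latent dimension as soon as
\[
\gamma\ge\max\{|x_i-x_j|^2:u_i=u_j\}.
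\]
This contains Theorem~1 of \citet{kim}, with the sample held fixed as in their proof, since their condition (C2) excludes constant decoders. If the covariates are distinct, every $\gamma>0$ qualifies.

For blocks with three or more points, the bound comes from exp-concavity of the squared loss \citep{cesa} and is not claimed to be sharp. The main point is the exact value for pairs, which holds against all nonlinear decoders and covariate-dependent prior variances in $\mathcal M_L$.

\subsection{Capacity Thresholds for Posterior Collapse}
We now let $L=L_n$ depend on the sample size. Let $X_u,X_u'$ be independent draws from the law of $X$ given $U=u$, and define
\begin{equation}\label{eq:const}
C_\gamma=\frac{v_k}{2}\int p(u)^2\,\E\Big[\big(|X_u-X_u'|-2\sqrt\gamma\big)_+^k\Big]\,du .
\end{equation}
This constant is finite by (A1) and (A2), and positive because the noise is Gaussian.

\begin{theorem}\label{thm:law}
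Assume (A1)--(A3) and $d_Z>k$. If $L_n/n^{2/k}\to\ell\in[0,\infty]$, then for every $\gamma>0$,
\[
\Prob(\text{collapse dominates})\longrightarrow\exp\big(-C_\gamma/\ell^{k}\big),
\]
and $\Prob(\cL^*<\Lcol)\to1-\exp(-C_\gamma/\ell^k)$. The exponential is read as $0$ at $\ell=0$ and as $1$ at $\ell=\infty$.
\end{theorem}

The term $2\sqrt\gamma$ distinguishes this law from a law for interpolation. Collapse remains optimal for pairs that the label prior cannot fit, as long as each residual is at most $\sqrt\gamma$.

The theorem also clarifies the role of noise. In \eqref{eq:data}, a larger $\gamma$ spreads the data as well as the decoder. Dominated convergence gives
\[
\gamma^{-k/2}C_\gamma\to\frac{v_k}2\int p(u)^2du\cdot\E\big[(\sqrt2|\xi|-2)_+^k\big]>0\qquad(\gamma\to\infty),
\]
where $\xi\sim N(0,I_{d_X})$. So for fixed $0<\ell<\infty$, the limiting probability of domination tends to zero as the noise grows.

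The next theorem covers all smaller capacities.

\begin{theorem}\label{thm:rate}
Assume (A1)--(A3), $d_Z>k$ and $L_n=o(n^{2/k})$. Put $\rho_n=\min\{1,n/L_n^k\}$. For every $\gamma>0$,
\[
\Lcol-\cL^*\asymp_P\rho_n .
\]
Moreover, every sequence of fitted models in $\mathcal M_{L_n}$ with $\cL\le\cL^*+o_P(\rho_n)$ satisfies
\[
K\asymp_P\rho_n .
\]
\end{theorem}

There are thus three regimes. For $L_n=O(n^{1/k})$, the KL term stays of order one. Between $n^{1/k}$ and $n^{2/k}$, it vanishes at rate $n/L_n^k$, although exact collapse is suboptimal. Beyond $n^{2/k}$, collapse dominates.

Neither theorem depends on the posterior family, so the CI-iVAE objective moves neither threshold. This is compatible with Theorem~2 of \citet{kim}, which concerns one mixture component under the population law. On a training sample, the encoder $q(z|x)$ can recognize $x_i$, so both components can equal $p_\theta(z|u_i)$.

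The first threshold exists in every latent dimension, and below it the KL term of a well-fitted model has an explicit limit. Let $I_0=I(X;Z\mid U)$ under \eqref{eq:data}, which is positive under (A3). The loss of the true model with its exact posterior tends to $I_0+d_X/2$. Define the deficit of a model as $\Delta=(\cL-I_0-d_X/2)_+$.

\begin{proposition}\label{prop:info}
Assume (A2) and let $d_Z\ge1$.
\begin{itemize}
\item[(a)] Suppose that (A1) holds and $L_n=o(n^{1/k})$. Alternatively, let $L_n$ be arbitrary and restrict the label prior to be constant on the cells of a deterministic partition with $o(n)$ cells. Then for each $t>0$, uniformly over all these models,
\[
|K-I_0|\le(1+1/t)\Delta+d_Xt/4+o_P(1).
\]
In particular, $\Delta=o_P(1)$ implies $K\to I_0$ in probability.
\item[(b)] If (A1) holds and $L_n/n^{1/k}\to\infty$, then $\cL\le\cL^*+o_P(1)$ implies $K\to0$ in probability.
\end{itemize}
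\end{proposition}

\section{Examples}

\subsection{A Scalar Covariate}
The sine design of \citet{kim} has $U\sim\mathrm{Unif}(0,2\pi)$, a Gaussian latent variable with $d_Z=2$, and $\gamma=1$. Our assumptions hold for any injective mixing function of polynomial growth. A nearly optimal model has a KL term of order $\min\{1,n/L\}$ when $L=o(n^2)$. At $L=\ell n^2$, the limiting probability of domination is
\[
\exp\Big(-\frac{1}{2\pi\ell}\,\E\big(|X_U-X_U'|-2\big)_+\Big).
\]
With a scalar covariate, collapse at the optimum therefore needs very large Lipschitz constants. The required order decreases quickly with $k$.

\subsection{Discrete and Rounded Covariates}
Class labels fall under the second alternative of Proposition~\ref{prop:info}(a). So do continuous covariates rounded to $o(n)$ cells. In these cases, a model whose ELBO approaches the true log-likelihood has $K\to I_0$, whatever its Lipschitz constants. A richer posterior family, such as that of the CI-iVAE, helps here by lowering the attainable deficit $\Delta$.

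\section{Discussion}\label{sec:disc}
We have determined when collapse is optimal for iVAEs with continuous covariates, without a large-noise assumption. The results concern global optimization over Lipschitz classes, in fixed dimensions and with the decoder variance fixed at $\gamma$. They do not describe training dynamics, fixed architectures, or the tied posterior $q(z|x,u)\propto q(z|x)p_\theta(z|u)$ used in the experiments of \citet{kim}. We leave open the threshold for exact collapse when $d_Z\le k$.

The weight $4$ in Definition~\ref{def:cap} is used only in Lemma~\ref{lem:pair}, and all our competitors have constant $\sigma$. Hence Theorem~\ref{thm:rate} and Proposition~\ref{prop:info} hold for every weight at least $1$, and Theorem~\ref{thm:law} holds for every weight at least $4$. For weights in $[1,4)$, Lemma~\ref{lem:pair} is still valid at $r=0$. The same proof then places all limit points of the probability of domination in $[e^{-C'/\ell^k},e^{-C_\gamma/\ell^k}]$, where $C'$ is \eqref{eq:const} without the term $2\sqrt\gamma$.

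\appendix
\section{Details on Theoretical Results}\label{app}

\subsection{Further Theoretical Results}
Dividing the observations, the decoders and $L$ by $\sqrt\gamma$, we assume $\gamma=1$ throughout. For a model in $\mathcal M_L$, let $\xi\sim N(0,I_{d_Z})$ and
\[
Y(u)=f(\mu(u)+\sigma(u)\odot\xi),\qquad Y_i=Y(u_i),
\]
where $\odot$ is the coordinatewise product. Since $\E|a\odot\xi|\le|a|$,
\begin{equation}\label{eq:coupling}
\E|Y(u)-Y(u')|\le L|u-u'| .
\end{equation}

A family $(g_i)_{i\in A}$ in $\R^{d_X}$ is \emph{feasible} if $|g_i-g_j|\le L|u_i-u_j|$ for all $i,j\in A$. Let $J(A)$ be the minimum of $\frac12\sum_{i\in A}|x_i-g_i|^2$ over feasible families. The projection $\Pi$ onto a closed convex set is $1$-Lipschitz, and for $x$ in that set,
\begin{equation}\label{eq:proj}
|x-y|^2\ge|x-\Pi y|^2+|y-\Pi y|^2 .
\end{equation}
Consequently the minimizer for $J(A)$ takes values in the convex hull of $\{x_i:i\in A\}$. By \eqref{eq:coupling}, the family $(\E\,\Pi Y_i)_i$ is feasible whenever the set is bounded.

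We use the theorem of \citet{kirszbraun}: a Lipschitz map from a subset of a Euclidean space to another Euclidean space extends to the whole space with the same constant.

\begin{lemma}\label{lem:real}
If $L=\infty$ or $d_Z>k$, then $n\Lcol=J(\{1,\dots,n\})$.

Suppose further that $L<\infty$ and $d_Z>k$. Let $G_i:\R\to\R^{d_X}$ be Lipschitz maps such that $(G_i(t))_{i\le n}$ is feasible for each $t$. For any nondegenerate Gaussian laws $\nu_i$ on $\R$,
\begin{equation}\label{eq:real}
n\cL^*\le\sum_{i=1}^n\Big[\tfrac12\E_{t\sim\nu_i}|x_i-G_i(t)|^2+\KL\big(\nu_i\,\|\,N(0,1)\big)\Big].
\end{equation}
\end{lemma}

\begin{proof}
We begin with \eqref{eq:real}. Let $D$ be a common Lipschitz constant of the $G_i$, and let $S>0$. By the Cauchy--Schwarz inequality, the map
\[
(Lu_i,St,0)\longmapsto(1+D^2/S^2)^{-1/2}G_i(t)
\]
is well defined and $1$-Lipschitz on a subset of $\R^k\times\R\times\R^{d_Z-k-1}$. Extend it to a $1$-Lipschitz decoder. Take $\mu(u)=(Lu,0,0)$, and let $\sigma$ equal $S$ in coordinate $k+1$ and $s$ in all others. This model is in $\mathcal M_L$. Obtain $q_i$ from the label prior by replacing the law of coordinate $k+1$ with that of $St$, $t\sim\nu_i$. Its KL term is $\KL(\nu_i\|N(0,1))$. Letting $s\to0$ and $S\to\infty$ gives \eqref{eq:real}.

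With constant $G_i$ and $\nu_i=N(0,1)$, these models are collapsed, so $n\Lcol\le J(\{1,\dots,n\})$. For $L=\infty$, the same bound follows by assigning distinct prior means to distinct covariate values, interpolating with a Lipschitz decoder, and letting $\sigma\to0$. Conversely, a collapsed model has $n\cL\ge\frac12\sum_i|x_i-\E Y_i|^2$, and $(\E Y_i)_i$ is feasible by \eqref{eq:coupling}.
\end{proof}

The next lemma says that a model with a small KL term cannot do much better than regression.

\begin{lemma}\label{lem:stab}
Let $\cN\subseteq\{i:|x_i|\le B\}$. Every model of $\mathcal M_L$ satisfies
\[
n\cL\ge J(\cN)-2B^2\sqrt{|\cN|\,nK}.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ project onto $\{|y|\le B\}$, and let $K_i$ be the KL term of observation $i$. For $i\in\cN$, the function $\frac12|x_i-\Pi f(z)|^2$ takes values in $[0,2B^2]$. By \eqref{eq:proj} and the inequalities of Pinsker and Jensen,
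\[
\tfrac12\E_{q_i}|x_i-f(z)|^2\ge\tfrac12\E|x_i-\Pi Y_i|^2-2B^2\sqrt{K_i}
\ge\tfrac12|x_i-\E\,\Pi Y_i|^2-2B^2\sqrt{K_i}.
\]
Sum over $\cN$ and apply the Cauchy--Schwarz inequality.
\end{proof}

We also need to count close pairs.

\begin{lemma}\label{lem:count}
Assume (A1) and (A2). Let $E\subseteq\{(x,x',w):|w|\le1+|x|+|x'|\}$ be measurable, and put $I_{ij}=\one\{(x_i,x_j,L(u_j-u_i))\in E\}$. Then
\[
\E[I_{12}\mid x_1,u_1]\le C(1+|x_1|)^kL^{-k},
\]
and as $L\to\infty$,
\[
L^k\,\E I_{12}\to\iint p(u)^2\,\Prob\big((X_u,X_u',w)\in E\big)\,du\,dw .
\]
\end{lemma}

\begin{proof}
Substitute $u_2=u_1+w/L$. The conditional expectation is at most
\[
\|p\|_\infty L^{-k}\int\sup_u\Prob\big(|X_u|\ge|w|-1-|x_1|\big)\,dw ,
\]
and (A2) gives the first claim.

Let $p(x,u)$ be the joint density. Then $L^k\E I_{12}=\int H(w,w/L)\,dw$, where
\[
H(w,h)=\iiint p(x,u)\,p(x',u+h)\,\one_E(x,x',w)\,dx\,dx'\,du .
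\]
We have $|H(w,h)-H(w,0)|\le\sup_up(u)\iint|p(x',u+h)-p(x',u)|\,dx'du$. This tends to zero with $h$, because translation is continuous in $L^1$. Also $H(w,h)\le C(1+|w|)^{-k-1}$ by (A1) and (A2). Dominated convergence finishes the proof.
\end{proof}

Finally, suppose that (A1) holds and $L=o(n^{1/k})$. Cubes of side $(Ln^{1/k})^{-1/2}$ then partition the support of $U$ so that
\begin{equation}\label{eq:cells}
\text{there are $o(n)$ cells, and $L\times(\text{cell diameter})\to0$.}
\end{equation}

\subsection{Proof of Proposition \ref{prop:info}}
\emph{Part (a).} We combine a standard bracketing bound for likelihood ratios, as in \citet{wong}, with the argument behind the Shannon lower bound \citep{berger}. Write $d=d_X$, and let $p_0(x|u)$ be the true conditional density. By (A2), $|\log p_0(x|u)|\le C(1+|x|^2)$. The conditional entropy is $h_0=-\E\log p_0(X|U)=I_0+\frac d2\log(2\pi e)$.

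Fix $\lambda>0$, and let $p_\theta^\lambda(x|u)$ be the density of $Y(u)$ plus independent $N(0,\lambda^{-1}I)$ noise. We claim that
\begin{equation}\label{eq:ulln}
\sup_\theta\frac1n\sum_{i}\log p_\theta^\lambda(x_i|u_i)\le-h_0+o_P(1).
\end{equation}
All location mixtures of $N(0,\lambda^{-1}I)$ have densities bounded by one constant $C_0$ and share a Lipschitz constant. Let $\psi$ be the standard normal density on $\R^d$. Given $\eta>0$, choose $B$ so that
\[
T(x)=\one\{|x|>B\}\log_+\frac{C_0}{\eta\psi(x)}
\]
has $\E T(X)<\eta$. Put $\zeta=\eta\min_{|x|\le B}\psi(x)$. By the Arzel\`a--Ascoli theorem, the mixture densities contain a finite $\zeta/2$-net $\mathcal G$ for the supremum norm on $\{|x|\le B\}$.

Use the cells of \eqref{eq:cells} in the first alternative, and the given cells in the second. For large $n$ and all $\theta$ and $x$, the function $u\mapsto p_\theta^\lambda(x|u)$ varies by at most $\zeta/2$ on each cell. This follows from \eqref{eq:coupling} in the first alternative and is trivial in the second. So each cell has some $g\in\mathcal G$ with $p_\theta^\lambda(x|u)\le g(x)+\eta\psi(x)$ for $|x|\le B$. Set $F(x|u)=(g(x)+\eta\psi(x))/(1+\eta)$ on that cell. Then everywhere
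\[
\log p_\theta^\lambda(x|u)\le\log F(x|u)+\eta+T(x).
\]
There are $e^{o(n)}$ possible conditional densities $F$. For each, Markov's inequality gives
\[
\Prob\Big(\sum_i\log\frac{F(x_i|u_i)}{p_0(x_i|u_i)}>\eta n\Big)\le e^{-\eta n}.
\]
A union bound and the law of large numbers bound the left side of \eqref{eq:ulln} by $-h_0+3\eta+o_P(1)$. This proves the claim.

The same $q_i$ give an ELBO for the decoder variance $\lambda^{-1}$. Hence, uniformly over models,
\[
K+\lambda(\cL-K)+\tfrac d2\log(2\pi/\lambda)\ge h_0-o_P(1).
\]
Inserting $\cL\le I_0+d/2+\Delta$ yields
\[
(\lambda-1)(K-I_0)\le\lambda\Delta+\tfrac d2(\lambda-1-\log\lambda)+o_P(1).
\]
Take $\lambda=1+t$ and $\lambda=1/(1+t)$. Both $t-\log(1+t)$ and $(1+t)\log(1+t)-t$ are at most $t^2/2$, which gives the two sides of the stated bound.

\emph{Part (b).} Fix $B,\eta>0$. Choose a $1$-Lipschitz curve $c:\R\to\R^{d}$ with $c(0)=0$, and $T<\infty$, such that $c([0,T])$ comes within $\eta$ of every point of $\{|x|\le B\}$. If $|x_i|\le B$ and $L|u_i-u_j|\ge T$ for all $j\ne i$, choose $t_i\in[0,T]$ with $|c(t_i)-x_i|\le\eta$. Otherwise put $t_i=0$. Then $|t_i-t_j|\le L|u_i-u_j|$.

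Extend $u_i\mapsto t_i$ to obtain the first coordinate of $\mu$, set its other coordinates to zero, and take $f(z)=c(z_1)$. Letting a constant $\sigma$ tend to zero gives
\[
2\,\E\Lcol\le\eta^2+\E\big[|X|^2\one\{|X|>B\}\big]+CB^2T^kn/L^k .
\]
Thus $\Lcol=o_P(1)$, and $K\le\cL\le\Lcol+o_P(1)=o_P(1)$. \qed

\subsection{Proofs of Theorems}

\subsubsection{Proof of Theorem \ref{thm:finite}}
Put $\varphi(b)=e^{-b^2/2}$ and $P_i=\E\varphi(|x_i-Y_i|)$. The usual ELBO identity reads
\begin{equation}\label{eq:elbo}
n\cL=\sum_i\Big[-\log P_i+\KL\big(q_i\,\|\,p_\theta(z|x_i,u_i)\big)\Big].
\end{equation}
We first solve the problem for two observations.

\begin{lemma}\label{lem:pair}
Suppose that $r=\frac12(|x_1-x_2|-L|u_1-u_2|)_+\le1$. Every model of $\mathcal M_L$ has $-\log(P_1P_2)\ge r^2$. Equality forces $Y_1$ and $Y_2$ to be almost surely constant.
\end{lemma}

\begin{proof}
If $r=0$, use $P_i\le1$, where equality forces $Y_i=x_i$. Let $r>0$. Define the continuous nonincreasing function
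\[
\Psi(t)=\begin{cases}1,&t\le0,\\ \varphi(t),&0\le t\le1,\\ \varphi(1)\big(1-\frac1{12}(\min\{t,2\}-1)\big),&t\ge1 .\end{cases}
\]

\emph{Step 1.} We show that for $b_1\ge b_2\ge0$ and $t=(b_1+b_2)/2$,
\begin{equation}\label{eq:Psi}
\tfrac12\big(\varphi(b_1)+\varphi(b_2)\big)\le\Psi(t).
\end{equation}
For $t\le1$, write $b_1=t+y$ and $b_2=t-y$. The left side is $\varphi(t)e^{-y^2/2}\cosh(ty)$. It is at most $\varphi(t)$, with equality only if $y=0$.

For $1\le t\le2$, put $\beta=b_1/t\in[1,2]$. The case $t=1$ gives $\varphi(\beta)+\varphi(b_2/t)\le2\varphi(1)$. Since $\varphi$ is convex on $[1,\infty)$,
\[
\varphi(\beta)-\varphi(b_1)\ge(t-1)\big(\varphi(\beta)-\varphi(2\beta)\big)\ge(t-1)e^{-2}(1-e^{-3/2})\ge(t-1)\varphi(1)/6 .
\]
The last step uses $e^{-2}(1-e^{-3/2})>0.105$ and $\varphi(1)/6<0.102$. Together with $\varphi(b_2)\le\varphi(b_2/t)$, this proves \eqref{eq:Psi}. For $t>2$, multiply $b_1$ and $b_2$ by $2/t$ and use monotonicity.

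\emph{Step 2.} Put $s=\frac12\Lambda|\sigma(u_1)-\sigma(u_2)|$ and
\[
\omega=\frac{|(\sigma(u_1)-\sigma(u_2))\odot\xi|}{|\sigma(u_1)-\sigma(u_2)|},
\]
so that $\E\omega^2=1$. If the two scales agree, put $s=0$ and $\omega=1$. This includes $L=\infty$, where $r>0$ implies $u_1=u_2$. Definition~\ref{def:cap} gives
\[
|Y_1-Y_2|\le L|u_1-u_2|-2s(4-\omega).
\]
Hence $b_i=|x_i-Y_i|$ satisfy $(b_1+b_2)/2\ge r+W$, where $W=s(4-\omega)$.

Let $\kappa=r\varphi(r)$. The function $t\varphi(t)$ increases on $[0,1]$. So, almost everywhere, $-\Psi'\le\kappa$ on $[0,r]$ and $-\Psi'\ge\kappa/12$ on $[r,2r]$. Therefore
\[
\Psi(r+W)-\Psi(r)\le\kappa\min\{W_-,r\}-\tfrac\kappa{12}\min\{W_+,r\}.
\]
We have $(\omega-4)_+\le\omega^2/16$, $\Prob(\omega>4)\le1/16$ and $\Prob(\omega\le3)\ge8/9$. These give
\[
\E\min\{W_-,r\}\le\tfrac1{16}\min\{s,r\},\qquad\E\min\{W_+,r\}\ge\tfrac89\min\{s,r\}.
\]
Combining the estimates,
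\[
\sqrt{P_1P_2}\le\tfrac12(P_1+P_2)\le\varphi(r)-\kappa\big(\tfrac2{27}-\tfrac1{16}\big)\min\{s,r\}\le\varphi(r).
\]

\emph{Step 3.} Equality forces $s=0$. Since $\Psi$ is strictly decreasing on $[0,2]$, the equality case of Step~1 then gives $b_1=b_2=r$ almost surely. The chain
\[
|x_1-x_2|\le b_1+|Y_1-Y_2|+b_2\le|x_1-x_2|
\]
is now tight. Thus $Y_i$ is the point of the segment $[x_1,x_2]$ at distance $r$ from $x_i$.
\end{proof}

We turn to the theorem. Let $\hat g$ be the concatenation of the minimizers for $J(A)$ over all blocks. Each takes values in the convex hull of its block. By separation, $\hat g$ is feasible, and all constraints between blocks are strict. Lemma~\ref{lem:real} gives $n\Lcol=\sum_AJ(A)$.

For a block $\{1,2\}$ with $r$ defined as in Lemma~\ref{lem:pair}, we have $J(A)=\gamma_A=r^2$. If $r>0$, the two residuals are $rv$ and $-rv$, where $v=(x_1-x_2)/|x_1-x_2|$.

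\emph{Part (a).} We claim that $-\sum_{i\in A}\log P_i\ge J(A)$ for every block, with equality only if these $Y_i$ are constant. For pairs, this is Lemma~\ref{lem:pair}.

For any other block, the convex hull of its observations has diameter at most $1$. Let $\Pi$ project onto that hull. The Hessian of $y\mapsto\varphi(|x_i-y|)$ is negative definite for $|x_i-y|<1$, so this function is strictly concave on the hull. Thus
\[
P_i\le\E\varphi(|x_i-\Pi Y_i|)\le\varphi(|x_i-\E\,\Pi Y_i|).
\]
Feasibility of $(\E\,\Pi Y_i)_{i\in A}$ gives the claimed inequality. In the equality case, \eqref{eq:proj} gives $Y_i=\Pi Y_i$, and strict concavity makes this variable constant.

Now \eqref{eq:elbo} gives $\cL\ge\Lcol$. If equality holds, each $Y_i$ is constant, so $f$ is almost everywhere constant. The exact posteriors then equal the label priors, and \eqref{eq:elbo} forces the $q_i$ to equal them too.

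\emph{Part (b).} Let the block be $\{1,2\}$, so $r>1$. Choose $T$ such that $\beta=\Prob(|N(0,1)|\le T)$ satisfies $r\beta>1$. Let $h(t)$ be $t$ clipped to $[-T,T]$. Put $G_i(t)=\hat g_i+\varepsilon h(t)v$ for $i=1,2$, and $G_i=\hat g_i$ otherwise. This family is feasible for small $\varepsilon$, because the constraints between blocks are strict.

Take $\nu_1=N(m,1)$ and $\nu_2=N(-m,1)$ with $m=\varepsilon r\beta$, and $\nu_i=N(0,1)$ otherwise. We have $\E_{\nu_1}h=\beta m+o(\varepsilon)$ and $\E_{\nu_1}h^2\le1+m^2$. By symmetry, each of the first two terms of \eqref{eq:real} equals
\[
\tfrac12\E_{\nu_1}(r-\varepsilon h)^2+\tfrac12m^2\le\tfrac12r^2-\tfrac12\varepsilon^2(r^2\beta^2-1)+o(\varepsilon^2).
\]
The other terms equal $\frac12|x_i-\hat g_i|^2$. Hence $\cL^*<\Lcol$. \qed

\subsubsection{Proof of Theorem \ref{thm:law}}
If $\ell=0$, Theorem~\ref{thm:rate}, proved independently below, gives $\Prob(\cL^*<\Lcol)\to1$. If $L_n=\infty$, the singleton partition is almost surely separated and Theorem~\ref{thm:finite}(a) applies. So let $\ell>0$ and $L=L_n<\infty$.

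\emph{Reduction to pairs.} Put $R=n^{1/(4k)}$. By (A2), $\max_i|x_i|\le R$ with probability tending to one. Join $i$ and $j$ if $L|u_i-u_j|\le2R$. A component of size at least three contains an index with two neighbors. By (A1), this has probability at most
\[
Cn^3(R/L)^{2k}=O(n^{-1/2}).
\]
Outside these two exceptional events, the components form a separated partition into singletons and pairs.

Define
\[
I_{ij}=\one\{|x_i-x_j|-L|u_i-u_j|>2\},\qquad V=\sum_{i<j}I_{ij}.
\]
Outside the exceptional events, each pair with $I_{ij}=1$ is a block. By Theorem~\ref{thm:finite}, collapse dominates if $V=0$, and $\cL^*<\Lcol$ if $V>0$.

\emph{Poisson approximation.} Poisson limits for close pairs go back to \citet{silverman}. We use the following case of Theorem~1 of \citet{arratia}. Let $V=\sum_aI_a$ be a finite sum of indicators. Suppose that each $I_a$ is independent of the family of indicators outside a neighborhood $\mathcal B_a\ni a$. Then
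\[
|\Prob(V=0)-e^{-\E V}|\le\sum_a\sum_{b\in\mathcal B_a}\E I_a\,\E I_b+\sum_a\sum_{b\in\mathcal B_a\setminus\{a\}}\E[I_aI_b].
\]
Let the neighborhood of a pair consist of the pairs that meet it. Lemma~\ref{lem:count} gives $\E I_{12}\le CL^{-k}$ and, after conditioning on $(x_1,u_1)$, $\E[I_{12}I_{13}]\le CL^{-2k}$. The error is therefore $O(n^3L^{-2k})=O(1/n)$. The same lemma gives
\[
L^k\,\E I_{12}\to\int p(u)^2\,v_k\,\E\big[(|X_u-X_u'|-2)_+^k\big]\,du=2C_1,
\]
where $C_1$ is \eqref{eq:const} at $\gamma=1$. Hence $\E V\to C_1/\ell^k$. Undoing the rescaling multiplies both the numerator and the denominator by $\gamma^{k/2}$. \qed

\subsubsection{Proof of Theorem \ref{thm:rate}}
\emph{Upper bounds.} Put $g_i=x_i$ if $L|u_i-u_j|\ge2|x_i|$ for all $j\ne i$, and $g_i=0$ otherwise. This family is feasible. By Lemma~\ref{lem:real}, (A1) and (A2),
\[
\E\Lcol\le\tfrac12\E\big[|X|^2\min\{1,Cn|X|^k/L^k\}\big]\le C\rho_n .
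\]
Since $0\le\cL^*\le\Lcol$ and $K\le\cL$, both upper bounds follow.

\emph{Lower bounds.} A sequence is $O_P(1)$ if each subsequence has a further subsequence that is $O_P(1)$. We may therefore assume that $n/L^k$ either tends to infinity or is bounded. In each case we prove the following statement. For every $\eta>0$, there are $c,C>0$ such that for large $n$, with probability at least $1-5\eta$,
\begin{equation}\label{eq:key}
\cL-\cL^*\ge c\rho_n-C\sqrt{\rho_nK}\qquad\text{for all models of }\mathcal M_L .
\end{equation}
Applied to collapsed models, this gives $\Lcol-\cL^*\ge c\rho_n$. Applied to a model with $\cL-\cL^*\le c\rho_n/2$, it gives $K\ge(c/2C)^2\rho_n$. So \eqref{eq:key} proves the theorem.

\medskip
\noindent\textbf{Case 1: $n/L^k\to\infty$.} Here $\rho_n=1$ eventually. By (A3), there is a unit vector $v$ with $\tau^2=\E\operatorname{Var}(v^\top X\mid U)>1$. Let $\hat g$ be the minimizer for $J(\{1,\dots,n\})$, and put $r_i=v^\top(x_i-\hat g_i)$. We first show that
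\begin{equation}\label{eq:resid}
n^{-1}\textstyle\sum_ir_i^2\ge\tau^2-o_P(1).
\end{equation}
Write $v^\top x_i=a_i+e_i$ with $a_i=\E[v^\top x_i\mid u_i]$. Let $P$ be the orthogonal projection of $\R^n$ onto the vectors that are constant on the cells of \eqref{eq:cells}. Feasibility of $\hat g$ gives $|r|\ge|(I-P)(a+e)|-o(\sqrt n)$. Also,
\[
|(I-P)(a+e)|^2\ge|e|^2-|Pe|^2+2\langle(I-P)a,e\rangle .
\]
Given the covariates, the $e_i$ are independent and centered with bounded variances, and the $a_i$ are bounded. Hence $\E|Pe|^2=o(n)$, and the inner product is $O_P(\sqrt n)$. Since $|e|^2/n\to\tau^2$, we obtain \eqref{eq:resid}.

Now add one linear factor, as in \citet{tipping}. Put
\[
G_i(t)=\hat g_i+\sqrt{\tau^2-1}\;t\,v,\qquad\nu_i=N\big(\sqrt{\tau^2-1}\,r_i/\tau^2,\ \tau^{-2}\big).
\]
The $i$th term of \eqref{eq:real} is $\frac12\big(|x_i-\hat g_i|^2-(1-\tau^{-2})r_i^2+\log\tau^2\big)$. With $c=(\tau^2-1-\log\tau^2)/4>0$, it follows that
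\[
\cL^*\le\Lcol-2c+o_P(1).
\]

Choose $B$ with $2\E[|X|^2\one\{|X|>B\}]<c/2$, and let $\cN=\{i:|x_i|\le B\}$. Extend the minimizer for $J(\cN)$ by Kirszbraun's theorem, and project it onto $\{|y|\le B\}$. This shows that $n\Lcol\le J(\cN)+2\sum_{i\notin\cN}|x_i|^2$. By Lemma~\ref{lem:stab}, with probability tending to one, all models satisfy $\cL-\cL^*\ge c-2B^2\sqrt K$. This is \eqref{eq:key}.

\medskip
\noindent\textbf{Case 2: $n/L^k$ is bounded.} Put $N=n^2/L^k$. Then $L\to\infty$, $N\to\infty$, and $N$ is comparable to $n\rho_n$. The residual variance may now be below the noise level, so the construction of Case~1 need not help. We instead find close pairs with very different observations, and reconstruct one member through a rare latent event.

Let $M$ be a large constant, chosen below, and put
\[
B=\exp\frac{M^2}{400(k+2)},\qquad\delta=\exp\Big(-\frac{M^2}{200}\Big).
\]
Then $B^{k+2}\delta\to0$ as $M\to\infty$, and $B\ge M+1$ for large $M$. In Steps 1--3, the constants $C$ do not depend on $M$ or $n$, and $n$ is large given $M$.

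\emph{Step 1: conflicting pairs.} Fix a unit vector $v$. Call an ordered pair $(i,j)$ \emph{conflicting} if
\[
|x_i-Mv|\le1,\qquad|x_j+Mv|\le1,\qquad L|u_i-u_j|\le1 .
\]
Let $V$ be the number of such pairs, and $m=\E V$. By Lemma~\ref{lem:count},
\[
\frac mN\to\pi_M=v_k\int p(u)^2\,\Prob(|X_u-Mv|\le1)\,\Prob(|X_u+Mv|\le1)\,du .
\]
By (A2), a fixed ball contains $f_0(Z)$ with conditional probability at least $1/2$ for every $u$. The Gaussian noise therefore gives $\pi_M\ge e^{-2M^2}$ for large $M$.

Let $O$ count the ordered pairs of distinct conflicting pairs that share an index. Conditioning on the first pair,
\[
\E O\le Cm\,nL^{-k}\sup_u\Prob(|X_u|\ge M-1)\le Cm/M .
\]
Also $\operatorname{Var}V\le m+\E O$ and $m\to\infty$. For large $M$, with probability at least $1-2\eta$, we thus have $V\ge3m/4$ and $O\le m/4$. On this event there are at least $m/2$ disjoint conflicting pairs.

\emph{Step 2: the other observations.} Call $i$ \emph{isolated} if $L|u_i-u_j|\ge2(|x_i|+B)$ for all $j\ne i$. Split the remaining indices into $\cN$, where $|x_i|\le B$, and $\cT$, where $|x_i|>B$. Members of conflicting pairs lie in $\cN$. Put
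\[
H=\sum_{(i,j)\text{ conflicting}}\ \sum_{l=1}^n\big(e^{-L|u_l-u_i|/(2B)}+e^{-L|u_l-u_j|/(2B)}\big).
\]
Given $(x_i,u_i)$, the probability that $i$ is not isolated is at most $Cn(|x_i|+B)^k/L^k$. Hence $\E|\cN|\le CNB^k$. Using a sufficiently high moment in (A2),
\[
\E\sum_{i\in\cT}|x_i|^2\le CN\,\E\big[|X|^{k+2}\one\{|X|>B\}\big]\le CNB^{-1200(k+2)}=CNe^{-3M^2}\le Cme^{-M^2}.
\]
Integrating over $u_l$ for $l\ne i,j$ gives $\E H\le m(4+CnB^k/L^k)\le CmB^k$. By Markov's inequality, with probability at least $1-3\eta$,
\begin{equation}\label{eq:markov}
|\cN|\le CNB^k/\eta,\qquad\sum_{i\in\cT}|x_i|^2\le Cme^{-M^2}/\eta,\qquad H\le CmB^k/\eta .
\end{equation}
We work on this event and that of Step~1.

\emph{Step 3: a competitor.} Extend the minimizer for $J(\cN)$ to an $L$-Lipschitz map $\hat g:\R^k\to\{|y|\le B\}$. In a conflicting pair, the observations are at least $2M-2$ apart and the fitted values at most $1$ apart. So one member has a residual of size at least $M-2$. By the pigeonhole principle, there are $a\in\{Mv,-Mv\}$ and a set $\cS$ of at least $m/4$ members of conflicting pairs such that
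\[
|x_i-a|\le1,\qquad|x_i-\hat g(u_i)|\ge M-2\qquad(i\in\cS).
\]
Define
\[
\chi(u)=\max_{i\in\cS}e^{-L|u-u_i|/(2B)},\qquad\tilde g(u)=(1-\chi(u))\,\hat g(u)+\chi(u)\,a .
\]
The map $\tilde g$ is Lipschitz, and $|\nabla\chi|\le\chi L/(2B)$ almost everywhere. Its derivative therefore has operator norm at most
\[
(1-\chi)L+|\nabla\chi|\,|a-\hat g|\le L
\]
almost everywhere. Thus $\tilde g$ is $L$-Lipschitz. It takes values in $\{|y|\le B\}$ and equals $a$ at $u_i$ for each $i\in\cS$.

Let $h(t)=\min\{1,(t-M/10)_+\}$. Put $G_i(t)=x_i$ for isolated $i$, and otherwise
\[
G_i(t)=(1-h(t))\,\hat g(u_i)+h(t)\,\tilde g(u_i).
\]
This family is feasible. The constraints among non-isolated indices hold by convexity, and the others hold by the definition of isolation. Take $\nu_i=N(M/5+1,1)$ for $i\in\cS$, and $\nu_i=N(0,1)$ otherwise. Since $\Prob(N(0,1)>M/10)\le\delta$, the terms of \eqref{eq:real} are bounded as follows.
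\begin{itemize}
\item An isolated index contributes $0$, and $i\in\cT$ contributes at most $2|x_i|^2$.
\item An index $i\in\cS$ has $G_i(t)=a$ with probability at least $1-\delta$. For large $M$, it contributes at most
\[
\tfrac12+2B^2\delta+\tfrac12(M/5+1)^2\le\tfrac12|x_i-\hat g(u_i)|^2-M^2/4 .
\]
\item For $i\in\cN\setminus\cS$, the value $G_i(t)$ differs from $\hat g(u_i)$ with probability at most $\delta$, and by at most $2B\chi(u_i)$. The function $\frac12|x_i-\cdot|^2$ is $2B$-Lipschitz on the ball. So this index contributes at most $\frac12|x_i-\hat g(u_i)|^2+4B^2\delta\chi(u_i)$.
\end{itemize}
Since $\sum_i\chi(u_i)\le H$, the bounds \eqref{eq:markov} yield
\[
n\cL^*\le J(\cN)-\frac{mM^2}{16}+\frac{Cm}{\eta}\big(B^{k+2}\delta+e^{-M^2}\big)\le J(\cN)-m,
\]
once $M$ is fixed large enough in terms of $\eta$.

\emph{Step 4: conclusion.} Lemma~\ref{lem:stab} and \eqref{eq:markov} now show that every model satisfies
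\[
n(\cL-\cL^*)\ge m-2B^2\sqrt{CB^kN\,nK/\eta}.
\]
Here $M$, $B$ and $\eta$ are fixed, $m/N\to\pi_M>0$, and $N$ is comparable to $n\rho_n$. Dividing by $n$ gives \eqref{eq:key}. \qed

\end{document}
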